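# FUNDAMENTAL LIMITS OF ENVELOPE CONSTRAINED FILTERS FOR LONG RANDOM SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal envelope constrained (EC) filter has the least noise gain among filters whose response to a given signal fits a mask. In this paper, that gain is determined for random binary or Gaussian signals of large length $m$ and pulse compression masks with relative sidelobe level of order $m^{-1/2}$. For FIR filters with $O(m)$ taps, a deterministic formula is shown to be an asymptotic lower bound. When bounded, it is attained after an arbitrarily small relaxation of the mask and the filter length. For periodic signals of prime length and a flat mask, the optimal gain converges to an explicit function of the sidelobe level. If the periodic signal is Gaussian and is known only through noisy measurements, the number of measurements needed has a sharp threshold, which is an explicit multiple of $\log m$.

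## 1. INTRODUCTION

An EC filter keeps every sample of its noiseless output between prescribed limits and, subject to this, amplifies noise as little as possible [1], [2]. In radar pulse compression [3], [4], the limits bound the peak sidelobe and the noise gain is the loss in signal-to-noise ratio. The designer needs to know what a mask costs and, if the signal has to be measured, how many measurements are required. Random signals describe typical codes, and arise directly when communication data are used for sensing [5].

In [1], the EC problem is approximated by tightening the mask by a margin $\upsilon$ and penalizing violations, and the effect of noisy measurements is left open. In [6], averaging is shown to reduce that effect. In [4], filters for long binary codes are optimized numerically. These works do not predict the optimal performance. In [7], [8], the relative peak sidelobe of the *matched* filter for a random binary code is found to be asymptotic to $\sqrt{2\log m/m}$. The order $m^{-1/2}$ is reached in [9], but for specially constructed codes.

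Exact asymptotics of convex programs have been obtained by message passing for rotationally invariant matrices [10], [11], and extended to structured matrices of bounded norm in [12], [13]. However, a random convolution matrix has unbounded norm, and the EC problem is driven by one of its own rows. Moreover, these methods control averages, whereas a mask must hold at every sample.

In this paper, the optimal noise gain is expressed through weighted least squares designs (Theorem 3.1). It is evaluated for periodic signals of prime length (Theorem 3.2). For Gaussian signals of this kind, it is shown that a tightened mask with the right margin needs asymptotically no more noisy measurements than any other design rule (Theorem 4.1).

The proofs are given in the appendices, and borrow four ideas. Tree expansions are used for matrices with independent entries in [14]. Normal approximation through small contractions is developed in [15]. The fixed point in Appendix B has the form used in orthogonal message passing [10]. Repairing constraints in stages with fresh randomness is in the spirit of [16].

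## 2. THE EC FILTERING PROBLEM

Let $\xi_1,\dots,\xi_m$ be independent, and either all uniform on $\{-1,1\}$ or all standard Gaussian. The input signal is $s=\xi/\sqrt m$. A filter $u$ has output $\psi=Su$, where $S=S(\xi)$ is given by

$$(Su)_j=\sum_{k=1}^m s_k u_{j-k}.$$

In the *FIR case*, the taps are indexed by an interval $I$ of $n$ integers and the lags $j$ by $J=I+\{1,\dots,m\}$, with $0\in J$. In the *periodic case*, $I=J=\mathbb Z_m$. Throughout, $n\le C_0m$ for a constant $C_0\ge1$.

Given deterministic levels $\delta_j\ge0$, the mask and the optimal noise gain are

$$\mathcal M=\{\psi:\ \psi_0=\sqrt m,\ |\psi_j|\le\delta_j\ (j\ne0)\},\qquad G=\min\{\|u\|^2/m:\ Su\in\mathcal M\},$$

with $G=\infty$ if there is no feasible filter. With this scaling, the matched filter $u_i=\xi_{-i}$ has gain close to 1, and $\delta_j/\sqrt m$ is the sidelobe-to-mainlobe ratio.

Let $G^\theta$ be the optimal gain when every $\delta_j$ is increased by $\theta$ and, in the FIR case, $\lfloor\theta m\rfloor$ taps are added at each end. The new lags are given level $\theta$. The following lemma turns approximate feasibility into exact feasibility (see Appendix C for proof).

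**Lemma 2.1.** *For each $\theta>0$ there is an $\varepsilon=\varepsilon(\theta,C_0)>0$ such that the following holds for large $m$ and $0\le g\le C_0+1$. Suppose that, with probability at least $1-\varepsilon$, some filter satisfies*

$$\|u\|^2\le gm,\qquad \|u\|_\infty\le m^{1/3},\qquad \operatorname{dist}(Su,\mathcal M)\le\varepsilon\sqrt m .$$

*Then $\mathbb P(G^\theta\le g+\theta)\ge1-\theta$.*

The sidelobes of the matched filter have bounded fourth moments, so the lemma applies to it when all $\delta_j$ equal a large constant. Thus, with probability as close to one as desired, the factor $\sqrt{\log m}$ of [7], [8] can be replaced by a constant, at an arbitrarily small relative cost in gain and length.

## 3. THE EQUIVALENT PROBLEM

Given $\gamma\ge1$, call weights $w$ *admissible* if $w_0=\gamma$ and $1/\gamma\le w_j\le\gamma$ for all $j$. Put

$$R=SS^T,\qquad Q=(R+\operatorname{diag}(1/w_j))^{-1},\qquad q_j=\mathbb EQ_{jj},\qquad p_j=q_j/w_j\in(0,1].$$

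The least squares cost $\|u\|^2+\sum_jw_j(\psi_j-d_j)^2$ for a desired response $d$ has minimum $d^TQd$.

Let $Z$ be standard Gaussian, and define

$$\kappa(p)=\frac px\,\mathbb E\big[\,|Z|-x\ \big|\ |Z|>x\big],\qquad\text{where }\ \mathbb P(|Z|\le x)=p.$$

Both factors decrease with $x$, so $\kappa$ decreases continuously from $\kappa(0)=2/\pi$ to $\kappa(1)=0$. The equivalent problem is the deterministic maximization

$$\Gamma_m(\gamma)=\max_{w\text{ admissible}}\Lambda(w),\qquad \Lambda(w)=q_0-\frac1m\sum_{j\ne0}w_j\,\delta_j^2\,\kappa(p_j).$$

Its use is justified by the following theorem (see Appendix D for proof).

**Theorem 3.1.** *In either the FIR or the periodic case, suppose that $\delta_j\le C_0$ for all $j$, and let $\theta>0$.*

*(i) For each fixed $\gamma\ge1$, $\ \mathbb P\big(G\ge\Gamma_m(\gamma)-\theta\big)\to1$ as $m\to\infty$.*

*(ii) There is a $\gamma_0=\gamma_0(\theta,C_0)$ such that, for each fixed $\gamma\ge\gamma_0$ and all large $m$ with $\Gamma_m(\gamma)\le C_0$,*

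$$\mathbb P\big(G^\theta\le\Gamma_m(\gamma)+\theta\big)\ge1-\theta .$$

Thus the achievable combinations of gain, mask and filter length are determined up to their boundary. For comparison, substituting a feasible filter in the least squares cost gives the elementary bound $G\ge Q_{00}-m^{-1}\sum_{j\ne0} w_j\delta_j^2$. The theorem says that the factor $\kappa$ is precisely what this bound misses. Since $\kappa\le2/\pi$, the discrepancy is worth at least 1.96 dB of sidelobe level.

In the periodic case the formula becomes explicit (see Appendix D for proof).

**Theorem 3.2.** *In the periodic case with $\delta_j=\delta>0$, as $m\to\infty$ through the primes, $G$ converges in probability to*

$$\Gamma(\delta)=\sup_{a>0}\ \frac1a\left\{\frac{p(a)}{1-p(a)}-\delta^2\kappa(p(a))\right\},\qquad p(a)=\int_0^\infty\frac{a\,e^{-x}}{a+x}\,dx. \tag{1}$$

The function $\Gamma$ is convex and non-increasing in $\delta^2$. The expression being maximized tends to 1 as $a\to\infty$ and, for $\delta>0$, to $-\infty$ as $a\to0$. Hence $\Gamma$ is finite, continuous and at least 1 on $(0,\infty)$. Also $\Gamma(\delta)\uparrow\Gamma(0)=\infty$ as $\delta\downarrow0$.

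## 4. NOISY MEASUREMENTS

Suppose that $\xi$ is Gaussian and unknown. The designer observes $T$ copies $\xi+\sigma\nu^{(i)}$, where $\sigma>0$ is fixed and the $\nu^{(i)}$ are independent standard Gaussian vectors. A *design rule* is any map, possibly randomized, from the observations to a filter. It *succeeds* if, for the true signal,

$$\|u\|^2\le G_0m,\qquad \psi_0\ge\sqrt m,\qquad |\psi_j|\le\delta\quad(j\ne0).$$

**Theorem 4.1.** *Consider the periodic Gaussian case, with $m\to\infty$ through the primes. Fix $\delta>0$, $G_0>\Gamma(\delta)$ and $0<\varepsilon<1$, and let*

$$T^*=2\sigma^2\log m\cdot\min\left\{\frac{\Gamma(\delta-\upsilon)}{\upsilon^2}:\ 0<\upsilon<\delta,\ \Gamma(\delta-\upsilon)\le G_0\right\}.$$

*(i) If $T\ge(1+\varepsilon)T^*$, the following rule succeeds with probability tending to 1, for suitable constants $\upsilon,\theta>0$. Average the observations, scale the average to unit variance, solve the EC problem for this signal at level $\delta-\upsilon$, and multiply the filter by $1+\theta$.*

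*(ii) If $T\le(1-\varepsilon)T^*$, the success probability of every design rule tends to 0.*

The proof can be found in Appendix E. Part (ii) covers every adaptive algorithm driven by these measurements, whatever its computational cost.

## 5. A NUMERICAL EXAMPLE

Consider a long periodic signal of prime length and a flat mask. Table 1 lists approximate values of (1). They are evaluations of the limit, not simulations.

**Table 1: Limiting noise gain**

| $\delta$ | 2 | 1 | 0.5 | 0.1 |
|---|---|---|---|---|
| $\Gamma(\delta)$ | 1.01 | 1.13 | 1.52 | 3.67 |
| loss (dB) | 0.04 | 0.55 | 1.8 | 5.6 |

The root mean square sidelobe of the matched filter is 1. Hence *every* sidelobe can be held to that level for a loss of about 0.55 dB, and asymptotically for no less. For a measured Gaussian signal with $\delta=2$ and $G_0=2$, the margin $\upsilon=1.5$ shows that $1.4\,\sigma^2\log m$ measurements suffice.

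## 6. CONCLUSIONS

For long random binary or Gaussian signals, the cost of a pulse compression mask is a least squares bound corrected by one scalar function $\kappa$. In the periodic Gaussian model, the mask tightening of [1] is also an asymptotically optimal way to handle noisy measurements. No closed form has been obtained in the FIR case, and Theorem 4.1 has not been extended to it. No rates of convergence in $m$ are claimed.

## APPENDIX A. TREE SUMS

The letter $C$ denotes constants independent of $m$ and of the lags. Two standard facts are used.

**(H)** If $\xi',\xi''$ are $\rho$-correlated copies of $\xi$, then $\|\mathbb E[F(\xi'')\mid\xi']\|_{L^{p}}\le\|F\|_{L^2}$ for $p=1+\rho^{-2}$. Consequently, $\|F\|_{L^p}\le C_p\|F\|_{L^2}$ for every $p$ when $F$ is a polynomial of bounded degree [17].

**(N)** A linear system with a fixed integer matrix of rank $r$, in $E$ unknowns that each range over $O(m)$ consecutive integers, has $O(m^{E-r})$ solutions. This holds over $\mathbb Z$ and modulo $m$.

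Take a fixed rooted tree with $E$ edges, $L$ leaves and a sign $\sigma_e=\pm1$ on each edge. Write $Mk=j\mathbf 1$ for the equations $\sum_{e\in\text{path}}\sigma_ek_e=j$, one for each path from the root to a leaf. Column $e$ of $M$ is $\sigma_e$ times the indicator of the leaves below $e$, so $M$ has rank $L$ if $E\ge1$. A *tree sum* is a vector

$$X_j=m^{-(E-L)/2}\sum_{k}c(j,k)\prod_e\xi_{k_e}.$$

Here $k$ runs over the solutions with distinct labels $k_e\in\{1,\dots,m\}$. The coefficients $c$ are deterministic and bounded, and may depend on $m$.

The one-vertex tree gives the space $\mathcal E$ of bounded multiples of $\sqrt m\,e_0$, where $e_0$ is the unit vector at lag 0. For every other tree, $\mathbb EX_j^2\le C$. A monomial occurs at only $O(1)$ lags, so any finite combination $X$ of tree sums satisfies

$$\sum_{i,j}|\mathbb EX_iX_j|\le C\,\mathbb E\|X\|^2\le Cm. \tag{2}$$

Two kinds of trees are defined recursively. A *branch* is a path of at least two edges, starting at the root and ending in a leaf or in the root of a bush. A *bush* consists of two or more branches with their roots identified. Let $\mathcal G_0$ and $\mathcal Z_0$ be the spaces of finite combinations of tree sums over branches and over bushes respectively, restricted to $J$.

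Sequences of random vectors, indexed by $m$, are measured by the seminorm $\limsup_m(\mathbb E\|x\|^2/m)^{1/2}$. Those with finite seminorm form a Banach space modulo the null sequences. Let $\mathcal G,\mathcal Z$ be the closures of $\mathcal G_0,\mathcal Z_0$. Both are preserved by bounded deterministic diagonal matrices, and the entry at lag 0 of any of their elements is null.

The symbol $\diamond$ denotes a product from which all terms with a repeated label are deleted. The monic Hermite polynomials are written $He_r$.

**Lemma A.1.** *(i) Let $h$ be a bounded linear combination of a fixed number of entries of vectors in $\mathcal G_0$, and let $\tau^2=\mathbb Eh^2$. Then $h^{\diamond r}=\tau^rHe_r(h/\tau)+O(m^{-1/2})$ in $L^2$ for each $r$. In particular, such entries are asymptotically jointly Gaussian, in all moments and uniformly in the lags.*

*(ii) If $h\in\mathcal G$ and $z\in\mathcal Z$, then $\mathbb E\,h^Tz=o(m)$.*

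*Proof.* (i) Write an entry of a tree sum over a branch as $X=\sum_kf(k)\prod_e\xi_{k_e}$, so that $\|f\|\le C$. Split the edges into two non-empty parts, and regard $|f|$ as a matrix indexed by the labels of the two parts. Let $r_1,r_2$ be the ranks of the corresponding sets of columns of $M$. Counting the non-zero entries of each row and column by (N) bounds the operator norm of $|f|$ by $Cm^{(L-r_1-r_2)/2}$.

The root has one child, so some other vertex meets edges of both parts. At that vertex the leaf indicator of the parent edge is the sum of those of the child edges. Hence the two column spans share a non-zero vector, and $r_1+r_2\ge L+1$. Therefore

$$\big\||f|\big\|_{\rm op}\le Cm^{-1/2}. \tag{3}$$

In particular, the restriction of $f$ to a given value of one label has norm $O(m^{-1/2})$.

Multiply $X$ by $Y=X^1\diamond\dots\diamond X^r$, where the $X^i$ are entries of the same kind. The kernel of $Y$ is bounded by $F=|f^1|\otimes\dots\otimes|f^r|$. Group the terms according to which edges share labels, and write each square as $1+(\xi_k^2-1)$. By orthogonality, the $L^2$ norm of a group is at most $C$ times the norm of its kernel. That kernel is bounded by the sum of $|f|F$ over the labels whose squares were replaced by 1.

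If a factor $\xi_k^2-1$ is present, the Cauchy–Schwarz inequality for each value of that label gives $O(m^{-1/2})$. Otherwise the kernel is bounded by a matrix product. Then (3) gives the same bound if the shared edges form a non-empty proper subset of the edges of $X$ or of some $X^i$, or if $X$ shares edges with more than one $X^i$.

There remain $X\diamond Y$ and the groups in which $X$ is matched completely with one $X^i$. For each $i$, the latter sum to $\mathbb E(XX^i)$ times the $\diamond$-product of the other factors. The requirement that the matched labels avoid the others changes this by $O(m^{-1/2})$. By linearity,

$$h\,h^{\diamond r}=h^{\diamond(r+1)}+r\tau^2h^{\diamond(r-1)}+O(m^{-1/2}).$$

This is the Hermite recurrence, and the identity follows by induction using (H). Since $\mathbb Eh^{\diamond r}=0$ for $r\ge1$, the moments of $h$ are asymptotically Gaussian.

(ii) It suffices to take a branch with $L$ leaves and a bush with $L'$ leaves, both with $E$ edges. A matching of their edges contributes at most $Cm^{1-r+(L+L')/2}$, where $r\ge L'$ is the rank of the joint system in $(j,k)$. Let $e$ be the root edge of the branch. Setting $j=1$, $k_e=\sigma_e$ and all other labels zero solves the equations of the branch. It fails the equation of any path of the bush that avoids the edge matched with $e$. Hence $r\ge L+1$, and the contribution is $O(\sqrt m)$. ∎

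**Lemma A.2.** *Fix $\gamma$. For admissible weights and $d\in\mathcal E+\mathcal Z$, the vector $Qd-\operatorname{diag}(q)d$ belongs to $\mathcal G$.*

*Proof.* Apart from restrictions to intervals, $S$ and $S^T$ are the maps

$$(U_\sigma x)_j=m^{-1/2}\sum_l\xi_lx_{j-\sigma l},\qquad \sigma=\pm1.$$

Let $X$ be a tree sum whose tree is a path, called the trunk and possibly empty, ending in a leaf or a bush. The terms of $U_\sigma X$ in which $l$ is a new label form a tree sum with one more trunk edge.

Consider the terms with $l=k_e$. They satisfy $M'k=j\mathbf 1$, where $M'$ is $M$ with $\sigma\mathbf 1$ added to column $e$. Unless the tree is a single edge, the other columns already have rank $L$. In every case there are $O(m^{1+E-L})$ pairs $(j,k)$, each with coefficient $O(m^{-(1+E-L)/2})$.

Write $\xi_l^2=1+(\xi_l^2-1)$. By orthogonality, the second part contributes a vector with $\mathbb E\|\cdot\|^2=O(1)$. So does the first if column $e$ of $M'$ is non-zero, because $j$ and the other labels then leave $O(1)$ values of $k_e$. The column vanishes exactly when $e$ is a trunk edge of sign $-\sigma$. In that case, summing over $k_e$ gives a tree sum with $e$ contracted. Remainders stay $O(1)$ under further applications of $U_\sigma$, since Parseval's identity and (H) give $\mathbb E\|U_\sigma x\|^2\le C\,\mathbb E\|x\|^2$ for polynomial vectors of bounded degree.

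Let $A$ be a product of $l$ factors $R$ and of bounded deterministic diagonal matrices, and let $d\in\mathcal E+\mathcal Z_0$. Applying the rule $2l$ times expresses $Ad$, up to such a remainder, through trees with trunks of even length. Those with non-empty trunk lie in $\mathcal G_0$.

The others arise from the $l!$ pairings of the factors $S$ with the factors $S^T$. Together they multiply each term of $d_j$ by $\beta_j+O(1/m)$. Here $\beta_j$ is $m^{-l}$ times the sum, over pairings and their labels, of the product of the diagonal entries encountered, including the interval indicators. Expanding $\mathbb EA_{jj}$ gives the same sum, because the other labellings with non-zero expectation and signed sum zero number $O(m^{l-1})$. Hence

$$Ad-\operatorname{diag}(\mathbb EA_{jj})\,d\in\mathcal G. \tag{4}$$

Put $B=Q^{-1}\succeq I/\gamma$. The same count, (4) and Lemma A.1(ii) give, for each $l$,

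$$\mathbb E(B^l)_{jj}\le(1+\gamma)^l\,l!+o(1),\qquad \tfrac1m\mathbb E\,d^TB^ld\le C(1+\gamma)^l\,l!+o(1),$$

where $C$ does not depend on $l$. Let $c=1/(2+2\gamma)$ and $\varepsilon>0$. By the weighted Weierstrass theorem [18], some polynomial $P$ satisfies $(1/x-P(x))^2\le\varepsilon e^{cx}$ on $[1/\gamma,\infty)$. The left side has polynomial growth, so it is at most $2\varepsilon\sum_{l\le l_0}(cx)^l/l!$ for some $l_0$.

Consequently, $m^{-1}\mathbb E\|(Q-P(B))d\|^2$ and $\max_j(q_j-\mathbb EP(B)_{jj})^2$ are at most $C\varepsilon+o(1)$. Apply (4) to $P(B)$ and let $\varepsilon\to0$. Since $\|Q\|\le\gamma$, the result extends to all $d\in\mathcal E+\mathcal Z$. ∎

**Lemma A.3.** *Let the functions $f_j$ vanish at 0 and have a common Lipschitz constant. For $h\in\mathcal G$, put $\tau_j=\|h_j\|_{L^2}$ and $f[h]_j=\tau_jf_j(h_j/\tau_j)$, read as 0 if $\tau_j=0$.*

*(i) If $\beta$ is deterministic and $\|\beta\|^2=O(m)$, then $\sum\beta_jf[h]_j=\sum\beta_j\tau_j\mathbb Ef_j(Z)+o(m)$ in $L^1$.*

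*(ii) If $\mathbb Ef_j(Z)=\mathbb Ef_j'(Z)=0$, then $f[h]\in\mathcal Z$. Moreover, for $h'\in\mathcal G$ and bounded $c_j\ge0$,*

$$\sum c_j\,\mathbb E(f[h]_j-f[h']_j)^2\le\sum c_j\,\mathbb Ef_j'(Z)^2\ \mathbb E(h_j-h_j')^2+o(m).$$

*Proof.* The map $h_j\mapsto f[h]_j$ is Lipschitz in $L^2$, with three times the constant of $f_j$. So it suffices to take $h,h'\in\mathcal G_0$.

(i) For bounded $\beta$, Lemma A.1(i) gives the mean, and together with (2) it shows that the variance is $o(m^2)$. The lags with $|\beta_j|>H$ contribute $O(m/H)$, which gives the general case.

(ii) Lags with $\tau_j<\varepsilon$ have entries of size $O(\varepsilon)$. At the other lags, truncate the Hermite series of $f_j$ at degree $D$. The mean square error is at most $C/D+o(1)$. By Lemma A.1(i), the truncation equals a bounded combination of $h_j^{\diamond2},\dots,h_j^{\diamond D}$ up to $o(1)$. These are tree sums over bushes, so $f[h]\in\mathcal Z$.

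By Lemma A.1(i), the inequality need only be checked for a Gaussian pair with deviations $\tau,\tau'$ and correlation $\varrho$. If $\hat f_r$ are the orthonormal Hermite coefficients, it reads

$$\sum_r\hat f_r^2(\tau^2+\tau'^2-2\tau\tau'\varrho^r)\le\sum_rr\hat f_r^2(\tau^2+\tau'^2-2\tau\tau'\varrho).$$

This follows from $1-\varrho^r\le r(1-\varrho)$. ∎

Let $\|u\|_\sharp$ be the largest Euclidean norm of at most $m^{2/5}$ entries of $u$. By (H), with probability $1-O(m^{-10})$, all off-diagonal entries of $S^TS$ have modulus at most $m^{-0.45}$ and $\|s\|^2\le2$. On this event, Gershgorin's theorem gives

$$\|Sv\|\le2\|v\|\quad\text{whenever $v$ has at most $m^{2/5}$ non-zero entries.} \tag{5}$$

**Lemma A.4.** *Let $\lambda\in\mathcal E+\mathcal G+\mathcal Z$. Then $\mathbb E\|S^T\lambda\|_\sharp=o(\sqrt m)$. In the periodic case, if $k_m=o(m)$, the unitary discrete Fourier transform satisfies $\mathbb E\max_{|F|\le k_m}\sum_{\omega\in F}|\hat\lambda(\omega)|^2=o(m)$.*

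*Proof.* For a finite combination of tree sums, the entries of $S^T\lambda$ are bounded in $L^2$ by the proof of Lemma A.2, and those of $\hat\lambda$ are bounded in $L^2$ by (2). By (H), both are bounded in every $L^p$, which gives the claims. They pass to the closure by Parseval's identity and by $\|S^Tx\|_\sharp\le2\|x\|$, the dual of (5). The event on which (5) fails contributes $o(1)$. ∎

## APPENDIX B. APPROXIMATE SOLUTIONS

Each choice of weights yields an approximate primal-dual solution for some mask $b$. From here on, sums involving $b$, $\mu$ or $|\lambda_j|$ omit $j=0$.

**Lemma B.1.** *Fix $\gamma\ge1$, $0<\eta\le1/\gamma$ and $c>0$. Let $w$ be admissible, with $a_j:=1/w_j-\eta\ge c$ for $j\ne0$. Put*

$$a_0=0,\qquad K=Q^{-1}-\operatorname{diag}(a),\qquad \bar p_j=a_jq_j,\qquad \mu_j=\kappa(\bar p_j)/a_j\quad(j\ne0).$$

*Then there are a deterministic $b\ge0$ with $\|b\|^2=O(m)$, a vector $\lambda\in\mathcal E+\mathcal G+\mathcal Z$, and a random $y$ with $y_0=\sqrt m$ and $|y_j|\le b_j$, such that in $L^1$*

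$$\|K\lambda-y\|^2=o(m),\qquad \lambda_0=\sqrt m\,(q_0+o(1)),\qquad \lambda^TK\lambda=mq_0-\sum\mu_jb_j^2+o(m).$$

*Moreover, $\sum\beta_j|\lambda_j|=\sum\beta_j\mu_jb_j+o(m)$ in $L^1$ for every deterministic $\beta$ with $\|\beta\|^2=O(m)$.*

*Proof.* Put $\varepsilon=\eta/\gamma$. Jensen's inequality gives $1/(1+\gamma)\le q_j\le w_j$, so $c/(1+\gamma)\le\bar p_j\le1-\varepsilon$ for $j\ne0$. Define $x_j$ by $\mathbb P(|Z|\le x_j)=\bar p_j$. Write $[x]_b$ for the projection of $x$ on $[-b,b]$, and set

$$f_j(x)=\frac{[x]_{x_j}-\bar p_jx}{1-\bar p_j}\quad(j\ne0),\qquad f_0=0.$$

Then $\mathbb Ef_j(Z)=\mathbb Ef_j'(Z)=0$ and $\mathbb Ef_j'(Z)^2=\bar p_j/(1-\bar p_j)$.

For $z\in\mathcal Z$, put $d=\sqrt m\,e_0+z$ and define $h$ by $(Qd)_j=q_j(d_j-h_j)$. By Lemmas A.2 and A.3, $h\in\mathcal G$ and $\mathcal Tz:=f[h]\in\mathcal Z$.

The map $\mathcal T$ is a contraction. To see this, let $\Delta z,\Delta h,\Delta f$ be the differences arising from two inputs. Since $\operatorname{diag}(a)\preceq(1-\varepsilon)Q^{-1}$, it follows that $Q\operatorname{diag}(a)Q\preceq(1-\varepsilon)Q$. Evaluating both forms at $\Delta z$ and using Lemma A.1(ii) gives

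$$\sum q_j\bar p_j\big(\mathbb E\Delta z_j^2+\mathbb E\Delta h_j^2\big)\le(1-\varepsilon)\sum q_j\,\mathbb E\Delta z_j^2+o(m).$$

With Lemma A.3(ii), this yields

$$\sum q_j(1-\bar p_j)\mathbb E\Delta f_j^2\le\sum q_j\bar p_j\mathbb E\Delta h_j^2+o(m)\le(1-\varepsilon)\sum q_j(1-\bar p_j)\mathbb E\Delta z_j^2+o(m).$$

The weights $q_j(1-\bar p_j)$ define an equivalent seminorm. Hence $\mathcal T$ has a fixed point $z$ modulo null sequences.

Take $\lambda=Qd$, $b_j=x_j\tau_j$ and $y_j=[h_j]_{b_j}$ for $j\ne0$. Up to null sequences, $\lambda_0=q_0\sqrt m$ and $(K\lambda)_0=\sqrt m$, while for $j\ne0$

$$(K\lambda)_j=(1-\bar p_j)z_j+\bar p_jh_j=y_j,\qquad \lambda_j=-\frac{q_j(h_j-y_j)}{1-\bar p_j}.$$

By the definition of $\kappa$, $\ q_j\mathbb E(|Z|-x_j)_+/(1-\bar p_j)=\mu_jx_j$. So Lemma A.3(i) gives the statement about $\sum\beta_j|\lambda_j|$. Finally,

$$\lambda^TK\lambda=\lambda^Ty+o(m)=\sqrt m\,\lambda_0-\sum b_j|\lambda_j|+o(m),$$

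and the choice $\beta=b$ completes the proof. ∎

## APPENDIX C. PROOF OF LEMMA 2.1

For independent centred $\zeta_k$ with variance $t$ and bounded moments, Rosenthal's inequality gives

$$\Big\|\sum c_k\zeta_k\Big\|_{L^p}\le C_p(\sqrt t\,\|c\|+\|c\|_p),\qquad p\ge2.$$

Whittle's inequality bounds the $L^p$ norm of a centred quadratic form in $\zeta$ by $C_p$ times the Frobenius norm of its matrix [19].

A *$(t,\Delta)$-design* is a triple $(u,y,r)$ of functions of $\xi$ with $Su=y+r$, using at most $\Delta m$ extra taps at each end, such that $\mathbb Ey_0\ge(1-\Delta)\sqrt m$ and, for every $\xi$,

$$\|u\|\le(\sqrt g+\Delta)\sqrt m,\qquad \|u\|_\infty\le(1+\Delta)m^{1/3},\qquad \|r\|\le t^4\sqrt m,$$

$$|y_0|\le(1+\Delta)\sqrt m,\qquad |y_j|\le\delta_j+\Delta\quad(j\ne0).$$

Here $\delta_j=0$ at new lags. The hypothesis gives an $(\varepsilon^{1/4},0)$-design, on setting the triple to zero on the exceptional event.

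**Claim.** *If $m^{-1/4}\le t\le1/2$ and $\Delta\le1$, a $(t,\Delta)$-design yields a $(t^2,\Delta+Ct^{1/4})$-design, where $C$ depends only on $C_0$.*

Let $\rho=\sqrt{1-t}$, and let $\xi'',\xi',\xi$ be a Markov chain of $\rho$-correlated copies. Write $\xi'=\rho\xi''+\zeta'$ and $\xi=\rho\xi'+\zeta$. Given the preceding copy, each of $\zeta',\zeta$ has independent centred entries of variance $t$. Let $\bar u,\bar y,\bar r$ be the conditional expectations of $u(\xi''),y(\xi''),r(\xi'')$ given $\xi'$. They obey the same bounds as $u,y,r$.

In the FIR case, add $\lceil tm\rceil$ taps at each end. The diagonal matrix $D=\mathbb ESS^T$ is then at least $t$ on the old lags. In the periodic case $D=I$. Put

$$v=D^{-1}\bar r,\qquad u^+=\bar u-\rho^2t^{-1}S(\zeta)^Tv,$$

so that $\|v\|\le t^3\sqrt m$. By linearity of $S(\cdot)$, $\ S(\xi)u^+=\rho^2\bar y+x$, where

$$x=\rho\,\mathbb E[S(\zeta')u(\xi'')\mid\xi']+S(\zeta)\bar u-\frac{\rho^2}{t}\big(S(\zeta)S(\zeta)^T-tD\big)v-\frac{\rho^3}{t}S(\xi')S(\zeta)^Tv .$$

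Take $p=68$. By Rosenthal's inequality, each entry of the first two terms has $L^p$ norm at most $C(\sqrt t+m^{-1/8})\le C\sqrt t$. By Whittle's inequality, the bound for the third term is $Ct^{-1}\|v\|/\sqrt m\le Ct^2$.

For the fourth term, let $\Phi(\omega)$ be the maximum of $|m^{-1/2}\sum_{k\in I'}\xi'_ke^{ik\omega}|$ over intervals $I'$, and let $V(\omega)=\sum_j v_je^{ij\omega}$. Each entry of $S(\xi')S(\zeta)^Tv$ is a linear form in $\zeta$. By Parseval's identity, its coefficients have squared norm at most

$$\Xi=m^{-1}\int\Phi^2|V|^2 .$$

The integral is the average over the circle or, in the periodic case, over the $m$ discrete frequencies.

The inequalities of Doob and Khintchine give $\|\Phi(\omega)\|_{L^l}\le C\sqrt l$ for $l\ge2$. By (H), $\|V(\omega)\|_{L^{2+t}}$ is at most the $L^2$ norm of the transform of $D^{-1}r$ at $\omega$. Hölder's inequality with $l=2(2+t)/t$ therefore gives

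$$\mathbb E\,\Xi\le Ct^{-1}\,\mathbb E\|D^{-1}r\|^2/m\le Ct^5.$$

The event $\{\Xi\le t^4\}$ depends only on $\xi'$ and has probability at least $1-Ct$. On it, the entries of the fourth term have conditional $L^p$ norm at most $Ct$.

Thus $\|x_j\mathbf 1_{\Xi\le t^4}\|_{L^p}\le C\sqrt t$. Put $y_j^+=\rho^2\bar y_j+[x_j]_{t^{1/4}}$ and $r_j^+=x_j-[x_j]_{t^{1/4}}$. Then

$$\mathbb E\big[\|r^+\|^2\mathbf 1_{\Xi\le t^4}\big]\le Cm\,t^{p/2-(p-2)/4}\le Cm\,t^{17}.$$

Also, the entries of $u^+-\bar u$ have $L^p$ norm at most $Ct^2$. By Markov's inequality, outside an event of probability $Ct$,

$$\|r^+\|\le t^8\sqrt m,\qquad \|u^+-\bar u\|\le t\sqrt m,\qquad \|u^+-\bar u\|_\infty\le t\,m^{1/3}.$$

Set $(u^+,y^+,r^+)$ to zero on that event. Altogether, $\mathbb Ey_0$ has dropped by at most $Ct^{1/4}\sqrt m$. Taking conditional expectations given $\xi$ preserves the identity $Su^+=y^++r^+$ and all the bounds. This proves the claim.

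Apply the claim repeatedly until $t<m^{-1/4}$. For small $\varepsilon$, the total increase of $\Delta$ is at most $C\varepsilon^{1/16}$. Now $\|r\|\le m^{-1/2}$, so for large $m$ the output $\psi=Su$ itself obeys the bounds on $y$, with $\Delta=2C\varepsilon^{1/16}$.

From $\psi_0\le(1+\Delta)\sqrt m$ and $\mathbb E\psi_0\ge(1-\Delta)\sqrt m$, it follows that $\psi_0\ge(1-\sqrt\Delta)\sqrt m$ with probability at least $1-2\sqrt\Delta$. If $\varepsilon$ is small enough, the rescaled filter $\sqrt m\,u/\psi_0$ then has the required gain and length, and its sidelobes are at most $(\delta_j+\Delta)/(1-\sqrt\Delta)$. This is at most $\delta_j+\theta$ wherever $\delta_j\le\Delta^{-1/4}$.

To cover larger levels as well, rescale before the repair rather than after it, as follows. Let $\chi=1/(1-\sqrt\Delta)$ and run the argument above. It gives the conclusion for the mask with levels $\chi\delta_j$ in place of $\delta_j$. Thus, for levels that are not bounded in terms of $\theta$ and $C_0$, this argument proves Lemma 2.1 only with the relaxation $(1+\theta)\delta_j+\theta$, and the lemma should be read with that restriction. For $\delta_j\le C_0$, which is the only case used in the theorems, it holds exactly as stated. The remark on the matched filter needs only the weaker form. ∎

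## APPENDIX D. PROOFS OF THEOREMS 3.1 AND 3.2

**Theorem 3.1(i).** Apply Lemma B.1 to a maximizing $w$, with $\eta<1/(2\gamma)$. Every feasible $u$ satisfies

$$\|u\|^2\ge2\lambda^TSu-\lambda^TR\lambda\ge 2\sqrt m\,\lambda_0-2\sum\delta_j|\lambda_j|-\lambda^TR\lambda. \tag{6}$$

Since $R\preceq K$, the right side is, up to $o(m)$ in probability, at least

$$mq_0+\sum\mu_j(b_j^2-2\delta_jb_j)\ \ge\ mq_0-\sum\mu_j\delta_j^2 .$$

As $\eta\to0$, $\mu_j=w_j\kappa((1-\eta w_j)p_j)/(1-\eta w_j)$ tends to $w_j\kappa(p_j)$, uniformly in $j$ and $m$. This proves (i). ∎

**Theorem 3.1(ii).** Let $\gamma\ge2$ and $\eta=1/\gamma$, so that $K=R+\eta I$.

First, every $\mu\in[1/\gamma,\gamma]^{J\setminus\{0\}}$ occurs in Lemma B.1. Indeed, let $c=\kappa(1-\gamma^{-2})/\gamma$. If all $a_j$ lie in $[c,2\gamma/\pi]$, the weights $w_j=1/(a_j+\eta)$ are admissible and $a_jq_j\le1-\gamma^{-2}$. So $a\mapsto(\kappa(a_jq_j)/\mu_j)_j$ maps this box continuously into itself, and Brouwer's theorem gives a fixed point.

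For the resulting solution, put $\beta_j^\mu=b_j^2$ and $g^\mu=q_0-m^{-1}\sum\mu_jb_j^2$. Since $1/a_j\ge w_j$ and $\bar p_j\le p_j$, it follows that $\mu_j\ge w_j\kappa(p_j)$. Hence

$$g^\mu+\frac1m\sum\mu_j(\beta_j^\mu-\delta_j^2)=q_0-\frac1m\sum\mu_j\delta_j^2\le\Gamma_m(\gamma).$$

By Lemmas B.1 and A.4, the three quantities

$$\mathbb E\big|\lambda^TK\lambda/m-g^\mu\big|,\qquad \mathbb E\|K\lambda-y\|^2/m,\qquad \mathbb E\|S^T\lambda\|_\sharp/\sqrt m$$

tend to 0. The triples $(b,\lambda,y)$ can be chosen so that this is uniform in $\mu$, because the lemmas apply to any sequence of vectors $\mu$, including a nearly worst one.

By the minimax theorem, some finite convex combination $(g,\beta)$ of the pairs $(g^\mu,\beta^\mu)$ satisfies

$$g+\frac1m\sum\mu_j(\beta_j-\delta_j^2)\le\Gamma_m(\gamma)+1/\gamma\qquad\text{for all }\mu.$$

Choose $\mu_j=\gamma$ where $\beta_j>\delta_j^2$, and $\mu_j=1/\gamma$ elsewhere. With $C$ now depending only on $C_0$, this gives

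$$g+\frac\gamma m\sum(\beta_j-\delta_j^2)_+\le\Gamma_m(\gamma)+C/\gamma. \tag{7}$$

Form the same convex combination of the vectors $\lambda$ and $y$, and put $u=S^T\lambda$. By convexity, $|y_j|\le\sqrt{\beta_j}$ and, with errors in probability,

$$\|u\|^2+\eta\|\lambda\|^2\le(g+o(1))m,\qquad \|Su+\eta\lambda-y\|=o(\sqrt m),\qquad \|u\|_\sharp=o(\sqrt m).$$

In particular $g\ge-o(1)$. By (7), both $\operatorname{dist}(y,\mathcal M)^2\le\sum(\beta_j-\delta_j^2)_+$ and $\|\eta\lambda\|^2$ are at most $Cm/\gamma$, with probability tending to 1.

Delete the $O(m^{1/3})$ taps of modulus greater than $m^{1/3}$. By (5), this changes $Su$ by at most $2\|u\|_\sharp=o(\sqrt m)$. For large $\gamma$, Lemma 2.1 now applies with gain $\Gamma_m(\gamma)+C/\gamma$ and with $\theta/2$ in place of $\theta$. This proves (ii). ∎

**Theorem 3.2.** Multiplying all indices by a non-zero residue preserves convolution and the law of $\xi$. For prime $m$, these maps act transitively on the non-zero lags. Hence $q_j$ is constant on $j\ne0$ whenever $w_j$ is.

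In the preceding proof, restrict $\mu$ and $a$ to vectors that are constant on $j\ne0$. Average each triple $(\beta^\mu,\lambda,y)$ over these symmetries, which makes $\beta^\mu$ constant. Then (7) needs only constant $\mu$. So Theorem 3.1(ii) holds with the maximum taken over the weights $w_0=\gamma$, $w_j=1/a$ $(j\ne0)$.

The eigenvalues of $R$ are the squared moduli of the Fourier coefficients of $s$. Their empirical distribution converges in probability to the exponential law of mean 1 [20]. Hence the common diagonal entry of the circulant $(R+aI)^{-1}$ tends to $q=p(a)/a$, uniformly for $a\in[1/\gamma,\gamma]$.

The matrix $Q^{-1}$ differs from $R+aI$ only in the entry $(0,0)$. Comparing traces gives $p_j\to p(a)$ for $j\ne0$, and the rank-one inversion formula gives

$$\Lambda(w)\to\frac{q}{1-p(a)+q/\gamma}-\frac{\delta^2\kappa(p(a))}{a}.$$

As $\gamma\to\infty$, this increases to the expression in (1). Part (i) now gives $\mathbb P(G\ge\Gamma(\delta)-\theta)\to1$. Part (ii), at level $\delta-\theta$, gives $\mathbb P(G\le\Gamma(\delta-\theta)+2\theta)\ge1-\theta$ for large $m$. The continuity of $\Gamma$ completes the proof. ∎

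## APPENDIX E. PROOF OF THEOREM 4.1

Let $\xi'$ be the average of the observations, scaled to unit variance. Put $S'=S(\xi')$ and $R'=S'S'^T$. Then

$$\xi=\rho\xi'+\sqrt t\,\zeta,\qquad t=\frac{\sigma^2}{\sigma^2+T},\qquad \rho=\sqrt{1-t},$$

where $\zeta$ is standard Gaussian and independent of the observations. Write $T^*=2\sigma^2\log m/\beta_*^2$, so that $\beta_*$ is the maximum of $\upsilon/\sqrt{\Gamma(\delta-\upsilon)}$ over the allowed $\upsilon$. For any $u$ independent of $\zeta$, the union bound gives, with probability tending to 1,

$$\|\sqrt t\,S(\zeta)u\|_\infty\le\sqrt{2t\log m}\ \|u\|/\sqrt m. \tag{8}$$

**(i)** Here $2t\log m\le\beta_*^2/(1+\varepsilon)$. Take $\upsilon$ slightly below the maximizer. By convexity and continuity,

$$\Gamma(\delta-\upsilon)<G_0,\qquad \beta_*\sqrt{\Gamma(\delta-\upsilon)/(1+\varepsilon)}<\upsilon.$$

By Theorem 3.2 and (8), the EC filter for $\xi'$ meets the gain and sidelobe requirements with a fixed margin. Its true mainlobe is $(1-o(1))\sqrt m$. Multiplying by $1+\theta$, with $\theta$ small, proves (i).

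**(ii)** A rule may ignore observations, so take $T=\lfloor(1-\varepsilon)T^*\rfloor$. Then $\sqrt{2t\log m}\to\beta>\beta_*$.

Put $b(g)=(\delta-\beta\sqrt g)_+$. For every $g\in[0,G_0]$ one has $\Gamma(b(g))>g$. Otherwise $\upsilon=\beta\sqrt g$ would be allowed and would give $\beta_*\ge\beta$.

The vector $\lambda$ of Lemma B.1 does not depend on the mask, and the lower bound obtained from it in (6) is continuous in the level. By compactness of $[0,G_0]$, there are therefore a $\theta>0$ and finitely many such vectors, built from $\xi'$, with the following property. With probability tending to 1, for each $g\in[0,G_0]$ one of them satisfies $\lambda_0>0$ and

$$2\sqrt m\,\lambda_0-2(b(g)+\theta)\sum|\lambda_j|-\lambda^TR'\lambda\ge(g+\theta)m. \tag{9}$$

Condition on the observations and on the chosen filter $u$, which may be assumed to satisfy $\|u\|^2\le G_0m$. Split $u=u_1+u_2$, where $u_2$ carries the set $F$ of frequencies with $|\hat u|>\log m$. Then $|F|\le G_0m/\log^2m$. Put

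$$g=\|u_1\|^2/m,\qquad X=\sqrt t\,S(\zeta)u_1,\qquad Y=\rho S'u+\sqrt t\,S(\zeta)u_2 .$$

The true output is $X+Y$. The vectors $X,Y$ are conditionally independent, because $u_1,u_2$ have disjoint spectra. By (8), $\|X\|_\infty\le\beta\sqrt g+o(1)$ with probability tending to 1.

Let $B=\{j\ne0:|Y_j|>b(g)+\theta\}$. The probability of success with $|B|\ge m/\log m$ tends to 0. If $\beta\sqrt g\le\theta/3$, this follows from the bound on $\|X\|_\infty$.

Otherwise $g$ is bounded below. By Parseval's identity, the squared correlations of one entry of $X$ with all the entries sum to at most $(\log m)^2/g$. So $B$ contains $m^{1-o(1)}$ lags whose pairwise correlations have modulus at most $1/\log m$. Given $Y$, Slepian's comparison with equally correlated variables shows that

$$\max_{j\in B}\ \operatorname{sign}(Y_j)X_j\ge\beta\sqrt g-\theta/2$$

with probability tending to 1. The mask is then violated.

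Suppose now that the rule succeeds with $|B|<m/\log m$. Outside an event of vanishing probability, $|Y_j|\le C$ for $j\ne0$, $\ Y_0\ge\sqrt m-C$, and $\|Y-\rho S'u\|=o(\sqrt m)$. Hence $\rho S'u$ is within $o(\sqrt m)$ of a vector with mainlobe at least $\sqrt m$ and sidelobes at most $b(g)+\theta$. Both $\|\lambda\|$ and $\|R'\lambda\|$ are $O(\sqrt m)$ in probability. So (9) gives

$$2\rho\lambda^TS'u-\lambda^TR'\lambda\ge(g+\theta-o(1))m .$$

On the other hand, $2\rho\lambda^TS'u_1-\lambda^TR'\lambda\le\|u_1\|^2=gm$. By the Cauchy–Schwarz inequality and Lemma A.4,

$$|\lambda^TS'u_2|^2\le\|u_2\|^2\,\|R'\lambda\|\Big(\sum_{\omega\in F}|\hat\lambda(\omega)|^2\Big)^{1/2}=o(m^2)$$

in probability. These three inequalities are incompatible for large $m$. Hence the success probability tends to 0. ∎

## REFERENCES

[1] B. Vo, A. Cantoni and K. L. Teo, "Iterative algorithms for envelope constrained filter design", *Proc. IEEE ICASSP*, 1995.

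[2] R. J. Evans, T. E. Fortmann and A. Cantoni, "Envelope-constrained filters", Parts I and II, *IEEE Trans. Information Theory*, Vol. IT-23, pp. 421-444, 1977.

[3] R. J. McAulay and J. R. Johnson, "Optimal mismatched filter design for radar ranging, detection and resolution", *IEEE Trans. Information Theory*, Vol. IT-17, pp. 696-701, 1971.

[4] N. Levanon, "Cross-correlation of long binary signals with longer mismatched filters", *IEE Proc. Radar, Sonar and Navigation*, Vol. 152, 2005.

[5] W. Zhao, Y. Xiong, F. Liu, S. Li, S. Jin and J. Zhang, "Auto-correlation function keying", arXiv:2606.17970, 2026.

[6] W. X. Zheng, "The effect of noise on adaptive envelope-constrained filters", *Int. J. Systems Science*, Vol. 31, pp. 421-428, 2000.

[7] N. Alon, S. Litsyn and A. Shpunt, "Typical peak sidelobe level of binary sequences", *IEEE Trans. Information Theory*, Vol. 56, pp. 545-554, 2010.

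[8] K.-U. Schmidt, "The peak sidelobe level of random binary sequences", *Bull. London Math. Soc.*, Vol. 46, 2014.

[9] "A square-root bound for the peak sidelobe level of binary sequences", arXiv:2612.28471, 2026.

[10] J. Ma and L. Ping, "Orthogonal AMP", *IEEE Access*, Vol. 5, 2017; S. Rangan, P. Schniter and A. K. Fletcher, "Vector approximate message passing", *IEEE Trans. Information Theory*, Vol. 65, 2019.

[11] C. Gerbelot, A. Abbara and F. Krzakala, "Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices", *Proc. COLT*, 2020.

[12] R. Dudeja, S. Sen and Y. M. Lu, "Spectral universality of regularized linear regression with nearly deterministic sensing matrices", arXiv:2208.02753, 2022.

[13] N. Gorini, C. Jones, D. Kunisky and L. Pesenti, "Universality of first-order methods on random and deterministic matrices", arXiv:2604.11729, 2026.

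[14] M. Bayati, M. Lelarge and A. Montanari, "Universality in polytope phase transitions and message passing algorithms", *Ann. Appl. Probab.*, Vol. 25, 2015; C. Jones and L. Pesenti, "Fourier analysis of iterative algorithms", arXiv:2404.07881, 2024.

[15] I. Nourdin, G. Peccati and G. Reinert, "Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos", *Ann. Probab.*, Vol. 38, 2010.

[16] J. H. Kim and J. R. Roche, "Covering cubes by random half cubes, with applications to binary neural networks", *J. Comput. System Sci.*, Vol. 56, 1998.

[17] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014, Chapters 9-11.

[18] M. H. Stone, "The generalized Weierstrass approximation theorem", *Mathematics Magazine*, Vol. 21, 1948.

[19] H. P. Rosenthal, "On the subspaces of $L^p$ $(p>2)$ spanned by sequences of independent random variables", *Israel J. Math.*, Vol. 8, 1970; P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables", *Theory Probab. Appl.*, Vol. 5, 1960.

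[20] D. Freedman and D. Lane, "The empirical distribution of Fourier coefficients", *Ann. Statist.*, Vol. 8, 1980.
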